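\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\sm}{\mathfrak{s}}
\newcommand{\eps}{\varepsilon}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Tij}{\mathcal{T}_{ij}}

\begin{document}

\title{Worst-case consensus time in the Hegselmann-Krause model when agents can outrun information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Hegselmann-Krause model with finite speed of information propagation $\cc>0$,
without the usual assumption that the agents are slower than $\cc$.
Several signals from one agent may then arrive simultaneously,
and we allow any measurable choice or average among them.
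For a positive, nonincreasing, Lipschitz influence function and bounded initial data,
we prove that global solutions in this sense exist and that all of them reach consensus.
The time needed for a fixed accuracy is $O(\cc^{-3/2})$ as $\cc\to0$,
uniformly in the number of agents $N$ and the dimension $d$, and it is $O(\cc^{-1})$ if $d=1$.
For $d\geq2$ and every even $N$ the exponent $3/2$ is optimal,
even if the agents are initially slower than $\cc$ and always use the most recently emitted signal.
For such $d$ and $N$, and the influence functions $(1+r^2)^{-\beta}$ with $0\leq\beta<1/2$,
the worst-case time grows with the initial diameter $D$ like $D^{2-1/(2-2\beta)}$,
so that stronger attraction makes the worst case slower.
The upper bounds rest on a martingale that runs backwards in time along the signals.
\end{abstract}

\section{Introduction}\label{sec:Intro}

We consider the Hegselmann-Krause model \cite{HK} with finite speed of information propagation $\cc>0$,
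proposed by Haskovec in \cite{Has}.
There are $N\geq2$ agents with opinions (positions) $x_i(t)\in\R^d$, $i\in[N]:=\{1,\dots,N\}$.
A signal emitted by agent $j$ at time $t-\tau$ meets agent $i$ at time $t$ if
\begin{equation}\label{eq:tau}
   \cc\tau=|x_i(t)-x_j(t-\tau)|.
\end{equation}
With $\tau_{ij}(t)$ a solution of \eqref{eq:tau}, the agents move according to
\begin{equation}\label{eq:0}
   \dot x_i(t)=\frac1{N-1}\sum_{j\neq i}F\bigl(x_j(t-\tau_{ij}(t))-x_i(t)\bigr),
   \qquad F(\xi):=\psi(|\xi|)\,\xi .
\end{equation}
Throughout the paper the \emph{influence function} $\psi$ is positive, nonincreasing
and Lipschitz continuous on $[0,\infty)$, with $\psi(0)=1$.
We write $f(r):=r\psi(r)$ for the strength of attraction at distance $r$.
The initial datum consists of continuous paths $x_i^0$ of diameter at most $D$, that is,
\begin{equation}\label{IC}
   x_i(t)=x_i^0(t),\qquad |x_i^0(t)-x_j^0(s)|\leq D\qquad\mbox{for } i,j\in[N],\ s,t\leq0 .
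\end{equation}

The existing theory \cite{Has,HRC} requires the speed limit
\begin{equation}\label{cond:s}
   \sm:=\sup_{r>0}f(r)<\cc,
\end{equation}
at least with the supremum taken over the distances that occur, and an initial datum slower than $\cc$.
Then \eqref{eq:tau} has exactly one solution.
However, \eqref{cond:s} excludes large data for the linear model $\psi\equiv1$,
and for the common choice $\psi(r)=(1+r^2)^{-\beta}$ with $\beta<1/2$.
Moreover, it fails for every $\psi$ once the communication is slow enough.
In this paper we drop \eqref{cond:s}.

Without the speed limit, the set $\Tij(t)$ of all solutions $\tau\geq0$ of \eqref{eq:tau}
may have many elements, and the model does not say which one agent $i$ should use.
We therefore admit all possibilities.
Continuous paths $x_i$ that satisfy \eqref{IC} and are locally absolutely continuous on $[0,\infty)$
are called a \emph{solution} if, for almost all $t>0$,
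\begin{equation}\label{eq:1}
   \dot x_i(t)=\frac1{N-1}\sum_{j\neq i}\int F\bigl(x_j(t-\tau)-x_i(t)\bigr)\,\nu_{ij}^t(\dd\tau),
   \qquad i\in[N],
\end{equation}
where $\nu_{ij}^t$ are probability measures on $\Tij(t)$ that depend measurably on $t$.
This is the usual relaxation of an equation with multivalued right-hand side \cite{Filippov}.
It contains \eqref{eq:0} with every measurable choice of the delays,
and it is the original model whenever \eqref{eq:tau} is uniquely solvable.
A natural choice is the \emph{latest-signal rule},
i.e., \eqref{eq:0} with $\tau_{ij}(t):=\min\Tij(t)$.
We make no claim of uniqueness.
Our upper bounds hold for all solutions, and our lower bounds are realized by the latest-signal rule.

\section{Asymptotic consensus and consensus time}\label{sec:Cons}

We denote
\[
   d_x(t):=\max_{i,j\in[N]}|x_i(t)-x_j(t)|,\qquad
   \Delta(t):=\sup_{s,s'\geq t}\,\max_{i,j\in[N]}|x_i(s)-x_j(s')| .
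\]
Then $d_x\leq\Delta$, and $\Delta(t)\to0$ means that all agents converge to one common point.
For $\eps\in(0,1/2]$ we define the \emph{worst-case consensus time}
\[
   T_\eps:=\sup\,\inf\{t\geq0:\ \Delta(t)\leq\eps D\},
\]
where the supremum runs over all initial data \eqref{IC} and all their solutions,
with $N$, $d$, $\psi$, $\cc$ and $D$ fixed.

Under \eqref{cond:s}, consensus was established in \cite{Has} for $d=1$ or small $\sm/\cc$,
and in general by Haskovec and Rodriguez Cartabia \cite{HRC}, building on \cite{Cartabia}.
The argument of \cite{HRC} uses \eqref{eq:tau} essentially only through a uniform bound $\bar\tau$ on the delays.
Such a bound, namely $\bar\tau=D/\cc$, survives without \eqref{cond:s},
so consensus as such is to be expected. The difficulty lies in its time scale.
The contraction obtained in \cite{HRC} is at best by the factor $1-e^{-3\bar\tau}$ in time $3\bar\tau$,
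which gives a bound exponential in $D/\cc$.
The $N$-independent estimate of Continelli and Pignotti \cite{CP}
for a common variable delay is also exponential in $\bar\tau$.
The papers \cite{HasCS,HRC2} on the Cucker-Smale model with delays \eqref{eq:tau} assume agents slower than $\cc$.
Pursuit of the retarded position of a prescribed target is discussed in \cite{Pirates}.
We are not aware of earlier results on \eqref{eq:tau}--\eqref{eq:0} with agents faster than $\cc$.

We show that the true time scale is a power of $1/\cc$,
and that it can be much longer than the time $D/\cc$ in which a signal crosses the group.
Here and below $C$ denotes positive absolute constants.

\begin{theorem}\label{thm:upper}
Let $N\geq2$, $d\geq1$, $\cc>0$, and let $\psi$ be as in Section \ref{sec:Intro}; condition \eqref{cond:s} is not assumed.
Then every initial datum \eqref{IC} admits a global solution of \eqref{eq:1},
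and all solutions reach consensus exponentially fast. More precisely,
\begin{equation}\label{est:upper}
   T_\eps\leq\frac{C}{\psi(D)^3}\left(\Bigl(\frac D\cc\Bigr)^{3/2}+\log\frac1\eps\right).
\end{equation}
If $d=1$, then
\begin{equation}\label{est:1d}
   T_\eps\leq\frac{C}{\psi(D)}\left(\frac D\cc+\log\frac1\eps\right).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $d\geq2$, let $N$ be even and let $f(D)\geq24\cc$.
Then there are an initial datum \eqref{IC} with Lipschitz constant $\cc/2$
and a global solution obeying the latest-signal rule such that
\[
   d_x(t)\geq\frac D{24}\qquad\mbox{for }\ 0\leq t\leq\frac{\sqrt{\psi(D)}}{C}\Bigl(\frac D\cc\Bigr)^{3/2}.
\]
\end{theorem}

Consequently, for $d\geq2$, even $N$, $\eps<1/24$, and \emph{every} fixed $\psi$ and $D$,
the time $T_\eps$ is of exact order $\cc^{-3/2}$ as $\cc\to0$, with constants independent of $N$ and $d$.
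If the attraction does not decrease with distance, we also identify the dependence on $\psi$ and $D$,
at the price of a factor $N$.

\begin{theorem}\label{thm:law}
Let $f$ be nondecreasing and let $h>0$ be the unique solution of $hf(h)=\cc D$. Then
\begin{equation}\label{est:law}
   T_\eps\leq CN\left(\frac{D^2}{\cc h}+\frac1{\psi(D)}\log\frac1\eps\right).
\end{equation}
If, moreover, $d\geq2$, $N$ is even, $f(D)\geq24\cc$ and $\eps<1/24$, then
\begin{equation}\label{est:two}
   \frac1C\,\frac{D^2}{\cc h}\leq T_\eps\leq CN\log\Bigl(\frac1\eps\Bigr)\frac{D^2}{\cc h}.
\end{equation}
\end{theorem}

For example, let $\psi(r)=(1+r^2)^{-\beta}$ with $0\leq\beta<1/2$,
and fix $\cc$, $d\geq2$, an even $N$ and $\eps<1/24$. Then \eqref{est:two} gives
\[
   T_\eps\asymp D^{\,2-\frac1{2-2\beta}}\qquad\mbox{as } D\to\infty .
\]
Without delay the corresponding order is $D^{2\beta}$, so that decreasing $\beta$ speeds up consensus.
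With finite $\cc$ the effect is reversed: the exponent rises from $1$ to $3/2$ as $\beta$ decreases from $1/2$ to $0$.

The following heuristic picture, which is not used in the proofs, explains these scales.
Two agents run around a loop of size $D$, each aiming at a point of the other's trail at distance $h$ ahead.
Their speed is $f(h)$.
The age $h/\cc$ of the signal must match the duration $D/f(h)$ of half a lap, whence $hf(h)\approx\cc D$.
By aiming ahead they cut the bends and shrink the loop by about $h^2/D$ per lap.
The loop thus survives for $D^2/h^2$ laps, that is, for the time $D^2/(\cc h)$.

Our upper bounds use the classical representation of averaging dynamics
by a random walk running backwards in time, as in the duality for the voter model \cite{Liggett}.
The new point is that, due to \eqref{eq:tau}, the duration of each jump is proportional to its length.
Long jumps are limited by the variance of the walk.
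Short jumps are limited by the growth of the mean distance between two independent copies of it,
a quantity in the spirit of Glimm's interaction potential \cite{Glimm}.
The exponent $3/2$ results from the balance of these two constraints.

We do not prove lower bounds for odd $N$ or for $d=1$,
and we do not know whether the factor $N$ in Theorem \ref{thm:law} can be removed.

\section{Notation and preliminaries}\label{sec:Prel}

We shall use the following \emph{maximum principle}.
Let finitely many continuous functions $u_i$ be nonpositive up to time $t_0$
and locally absolutely continuous afterwards, and put $w(t):=\max_j\sup_{s\leq t}u_j(s)^+$.
If $\dot u_i\leq w$ almost everywhere on $\{u_i>0\}$,
then $w(t)\leq\int_{t_0}^tw(s)\,\dd s$, and Gr\"onwall's inequality gives $u_i\leq0$ for all times.

\begin{lemma}\label{lem:exist}
Let $K$ be the closed convex hull of the values of the initial datum.
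Every solution stays in $K$ as long as it exists, and there is a global solution.
\end{lemma}

\begin{proof}
If a half-space $\{\langle x,\omega\rangle\leq M\}$ contains $K$,
we apply the maximum principle to $u_i:=\langle x_i,\omega\rangle-M$, using $0<\psi\leq1$.
This proves the first claim.

For $\delta\in(0,1]$ let $x^\delta$ be the Euler polygon with step $\delta$
for \eqref{eq:0} with the latest-signal rule.
As long as $x^\delta$ stays in $K$, equation \eqref{eq:tau} has a solution in $[0,D/\cc]$
by the intermediate value theorem, and the next step is a convex combination of points of $K$.
Hence $x^\delta$ is global, takes values in $K$ and is $D$-Lipschitz on $[0,\infty)$.
Let $t_\delta:=\delta\lfloor t/\delta\rfloor$ and let $\tau_{ij}^\delta(t)$ be the delay used at time $t_\delta$.
Along a sequence $\delta\to0$, the paths $x^\delta$ converge locally uniformly to some $x$.
Moreover, the images of the Lebesgue measure under $t\mapsto(t,\tau_{ij}^\delta(t))$
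converge weakly on bounded time intervals, and the limits disintegrate as $\nu_{ij}^t(\dd\tau)\,\dd t$
with probability measures $\nu_{ij}^t$.
Since $x_j^\delta(t_\delta-\tau)-x_i^\delta(t_\delta)\to x_j(t-\tau)-x_i(t)$ locally uniformly in $(t,\tau)$,
we can pass to the limit in the integrated scheme and obtain \eqref{eq:1}.
For the same reason $\bigl|\cc\tau-|x_i(t)-x_j(t-\tau)|\bigr|$ has integral zero
with respect to $\nu_{ij}^t(\dd\tau)\,\dd t$.
Thus $\nu_{ij}^t$ is concentrated on $\Tij(t)$ for almost all $t$.
\end{proof}

We now fix a global solution together with its measures $\nu_{ij}^t$.
A pair $(t_0,L)$, with $t_0\geq0$ and $0<L\leq D$, is called \emph{admissible}
if some set of diameter at most $L$ contains all the points $x_i(t)$ and $x_j(t-\tau)$
with $t\geq t_0$, $i\neq j$ and $\tau\in\Tij(t)$.
After time $t_0$ the delays are then at most $L/\cc$, and the speeds are at most
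\[
   \sm_L:=\max_{r\in[0,L]}f(r)\leq L .
\]
By Lemma \ref{lem:exist}, $(0,D)$ is admissible.
If $(t_0,L)$ is admissible and $\Delta(t_1)\leq\frac34L$ for some $t_1\geq t_0$,
then $(t_1+L/\cc,\frac34L)$ is admissible.
Therefore, if a function $S\geq 0$ satisfies
\begin{equation}\label{step}
   \Delta(t_0+S(L))\leq\tfrac34L\qquad\mbox{for all solutions and all admissible }(t_0,L),
\end{equation}
then iteration gives
\begin{equation}\label{iter}
   T_\eps\leq\sum_{0\leq k<C\log(1/\eps)}\Bigl(S(L_k)+\frac{L_k}\cc\Bigr),\qquad L_k:=\Bigl(\frac34\Bigr)^kD .
\end{equation}

In the rest of this section $(t_0,L)$ is admissible, $T>0$, and
\[
   a:=t_0+L/\cc,\qquad b:=a+T .
\]
Let $J_i^s$ be the measure on $\R^d$ given by
\[
   \int g(\xi)\,J_i^s(\dd\xi):=\frac1{N-1}\sum_{j\neq i}\int g\bigl(x_j(s-\tau)-x_i(s)\bigr)\,\psi(\cc\tau)\,\nu_{ij}^s(\dd\tau).
\]
Its mass is at most one, and \eqref{eq:1} reads $\dot x_i(s)=\int\xi\,J_i^s(\dd\xi)$. We put
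\[
   V_i(s):=\int|\xi|\,J_i^s(\dd\xi),\qquad Q_i(s):=\int|\xi|^2\,J_i^s(\dd\xi).
\]
By \eqref{eq:tau}, these are the averages of $f(\cc\tau)$ and of $\cc\tau f(\cc\tau)$ over the signals used by agent $i$.

\begin{lemma}\label{lem:apart}
For almost all $s\geq a$, the inequality $|x_i(s)-x_k(s)|\geq L/2$ implies
\[
   V_i(s)+V_k(s)\geq m:=\frac{\cc f(L)}{2(\cc+\sm_L)} .
\]
Moreover, $m\leq\cc$.
\end{lemma}

\begin{proof}
Let $\nu_{ii}^s$ and $\nu_{kk}^s$ be the Dirac measure at $0$.
For every $j\in[N]$ and all $\tau$, $\tau'$ in the supports of $\nu_{ij}^s$, $\nu_{kj}^s$, respectively, we have
\[
   \frac L2\leq\cc\tau+|x_j(s-\tau)-x_j(s-\tau')|+\cc\tau'\leq(\cc+\sm_L)(\tau+\tau'),
\]
because both emission times are at least $t_0$.
Hence $f(\cc\tau)+f(\cc\tau')\geq\psi(L)\cc(\tau+\tau')\geq m$.
We integrate in $\tau$, $\tau'$ and sum over $j$.
The last claim follows from $f(L)\leq\sm_L$.
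\end{proof}

Next we define a random \emph{walker}, which moves backwards in time from some $t^*\geq b$ down to $a$.
At each moment it is either \emph{riding} on an agent or \emph{in flight}.
It starts by riding on a prescribed agent.
While it rides, a Poisson clock rings with rate one.
If the clock rings at time $s$ and the walker rides on $i$,
we draw $j\neq i$ uniformly and then $\tau$ from $\nu_{ij}^s$.
With probability $1-\psi(\cc\tau)$ nothing happens.
With probability $\psi(\cc\tau)$ the walker takes off, is in flight during $(s-\tau,s]$,
and rides on $j$ from time $s-\tau$ on.
Its \emph{position} $X_u$ at time $u$ is $x_i(u)$ while it rides on $i$,
and it is the landing point $x_j(s-\tau)$ during the flight.

Thus $X$ takes values in a set of diameter at most $L$ and jumps only at take-offs.
By \eqref{eq:tau}, \emph{a jump $\xi$ is followed by a flight of duration $|\xi|/\cc$}.
The intensity of the jumps is $J^s:=J_i^s$ while the walker rides on $i$, and $J^s:=0$ in flight.
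All martingales below are understood with respect to decreasing time.

For $\Phi\in C^1(\R^d)$ we denote
$B_\Phi(x,\xi):=\Phi(x+\xi)-\Phi(x)-\langle\nabla\Phi(x),\xi\rangle$.
As $s$ decreases, $X$ drifts between the jumps with velocity $-\int\xi\,J^s(\dd\xi)$.
Compensating the jumps, whose rate is bounded, we obtain Dynkin's formula:
\begin{equation}\label{dynkin}
   \Phi(X_s)-\int_s^{t^*}\!\!\int B_\Phi(X_u,\xi)\,J^u(\dd\xi)\,\dd u\quad\mbox{is a martingale.}
\end{equation}
In particular, $X$ is a martingale.
Let $H_i(s)$ be the probability that the walker rides on $i$ at time $s$.
Then \eqref{dynkin} with $\Phi(x)=|x-X_{t^*}|^2$ gives
\begin{equation}\label{QV}
   \int_a^b\sum_{i=1}^NH_i(s)Q_i(s)\,\dd s\leq L^2 .
\end{equation}
The central quantity is
\[
   \V:=\int_a^b\sum_{i=1}^NH_i(s)V_i(s)\,\dd s .
\]
Note that $\V/\cc$ is the expected total duration of the flights that take off in $[a,b]$.

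\begin{lemma}\label{lem:crit}
Let $T\geq8L/\cc$. If $\V<mT/16$ for every walker, then $\Delta(b)\leq\frac34L$.
\end{lemma}

\begin{proof}
Suppose that $|x_i(t_1)-x_k(t_2)|>\frac34L$ with $t_1,t_2\geq b$.
Let $X$ and $Y$ be independent walkers starting on $i$ at time $t_1$ and on $k$ at time $t_2$.
For $s\in[a,b]$ the martingale property gives $\E|X_s-Y_s|>\frac34L$.
Since $|X_s-Y_s|\leq L$, the event $|X_s-Y_s|\geq L/2$ has probability at least $1/2$.
On this event either one of the walkers is in flight,
or Lemma \ref{lem:apart} applies to the agents they ride on. Hence, for almost all $s\in[a,b]$,
\[
   \frac12\leq\PP(X\mbox{ in flight})+\PP(Y\mbox{ in flight})
      +\frac1m\sum_{j=1}^N\bigl(H_j^X(s)+H_j^Y(s)\bigr)V_j(s).
\]
A flight already in progress at time $b$ lasts at most $L/\cc$. Integration over $[a,b]$ thus yields
\[
   \frac T2\leq\frac{2L}\cc+\Bigl(\frac1\cc+\frac1m\Bigr)(\V^X+\V^Y)\leq\frac T4+\frac2m(\V^X+\V^Y)<\frac T2,
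\]
a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

Existence was proved in Lemma \ref{lem:exist}.
In view of Lemma \ref{lem:crit}, we need a bound on $\V$ that is sublinear in $T$ and independent of $N$.
Replacing $x$ by $x/\cc$ and $\psi$ by $\psi(\cc\,\cdot)$, we assume in this section that $\cc=1$.
We keep the admissible pair $(t_0,L)$ and denote $\lambda:=\psi(L)\geq\psi(D)$.

Let $\rho:=\sqrt L$ and let $T$ be an integer multiple of $\rho$.
We cut $[a,b]$ into the windows $I_n:=[b_{n+1},b_n]$, where $b_n:=b-n\rho$ and $0\leq n<T/\rho$.
We fix a walker and write $\E_n$ for the expectation conditioned on its path down to time $b_n$.
Let $\B_n$ be the closed ball with center $X_{b_n}$ and radius $\rho$.
The walker is called \emph{active} at time $s\in I_n$ if $X_u\in\B_n$ for all $u\in(s,b_n]$.
With $A_n$ the set of times in $I_n$ at which it is active and riding, we define
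\[
   q_n:=\E_n\int_{I_n}\int|\xi|^2\,J^s(\dd\xi)\,\dd s,\qquad
   p_n:=\E_n\int_{A_n}\int\min\{|\xi|,\rho\}^2\,J^s(\dd\xi)\,\dd s .
\]
Then $p_n\leq q_n$, and $\sum_n\E q_n\leq L^2$ by \eqref{QV}.
Finally, we measure the time that the \emph{agents} spend in $\B_n$ by
\[
   M_n(s):=\frac1{N-1}\sum_{j=1}^N\bigl|\{u\in[b_{n+1},s]:\ x_j(u)\in\B_n\}\bigr|,\qquad M_n:=M_n(b_n),
\]
where $|\cdot|$ applied to a set is the Lebesgue measure.
The first lemma says that the walker cannot ride in $\B_n$ much longer than an average agent stays there.

\begin{lemma}\label{lem:ride}
We have $\E_n|A_n|\leq2e\lambda^{-1}(1+M_n)$.
\end{lemma}

\begin{proof}
Let $s_1>s_2>\dots$ be the times in $I_n$ at which the clock rings while the walker is active.
Their expected number is $\E_n|A_n|$.
Put $P_k:=1+M_n(s_k)$ if $s_k$ exists and $P_k:=0$ otherwise.
This sequence is nonincreasing and $P_1\leq1+M_n$.
It therefore suffices to show that, given that $s_k=s$ exists and given everything before the draws at that ring,
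the expectation of $P_k-P_{k+1}$ is at least $\lambda/(2e)$.

Let $\pi$ be the law of the pair $(j,\tau)$ drawn at time $s$.
Call $(j,\tau)$ \emph{good} if the interval $[s-\tau-1,s-\tau]$ is contained in $I_n$
and $x_j$ stays in $\B_n$ throughout it. Let $\gamma$ be the $\pi$-measure of the good pairs.
Whatever pair is drawn, with probability at least $\lambda/e$ the walker takes off
and the clock is silent during the first unit of time after the landing.
Assume that this happens.

If $(j,\tau)$ is not good, then the walker leaves $I_n$ or ceases to be active before the next ring.
So $s_{k+1}$ does not exist and $P_k-P_{k+1}\geq1$.
If $(j,\tau)$ is good, then
\[
   P_k-P_{k+1}\geq M_n(s)-M_n(s-\tau-1)\geq\pi\{(j',\tau')\mbox{ good}:\ \tau'\leq\tau\}.
\]
Indeed, every agent $j'$ with a good $\tau'\leq\tau$ spends a unit of time in $\B_n$ during $[s-\tau-1,s]$.
It thus contributes at least $1/(N-1)$ to the middle expression, and at most $1/(N-1)$ to the right one.
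By symmetry, the integral of the right-hand side over the good pairs $(j,\tau)$ is at least $\gamma^2/2$.
The expected decrease is therefore at least
$\frac\lambda e\bigl(1-\gamma+\frac{\gamma^2}2\bigr)\geq\frac\lambda{2e}$.
\end{proof}

Let $X'$ be an independent copy of the walker, and let $\mu_n$ be the value of the function
$x\mapsto\PP(|X'_{b_n}-x|\leq2\rho)$ at $x=X_{b_n}$.
Almost surely $X_{b_n}$ lies in the support of its law, so $\mu_n>0$.

\begin{lemma}\label{lem:pair}
We have $\E[M_n/\mu_n]\leq2\rho$ for every $n$, and $\sum_n\E[\mu_np_n]\leq142\rho L$.
\end{lemma}

\begin{proof}
Fix $y\in\R^d$. On the event $|X_{b_n}-y|\leq\rho$, the triangle inequality gives
$\mu_n\geq\PP(|X'_{b_n}-y|\leq\rho)$. Hence $\E[\mathbf 1_{\{y\in\B_n\}}/\mu_n]\leq1$.
We take $y=x_j(u)$, integrate over $u\in I_n$ and sum over $j$.
This gives $\E[M_n/\mu_n]\leq\frac N{N-1}\rho\leq2\rho$.

For the second claim we use the convex function $\phi(z):=\sqrt{\rho^2+|z|^2}$.
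The eigenvalues of its Hessian are at least $\rho^2/\phi(z)^3$, which exceeds $1/(71\rho)$ for $|z|\leq4\rho$.
For $|z|\leq3\rho$ and $\xi\neq0$, Taylor's formula thus gives
\[
   B_\phi(z,\xi)\geq\frac{|\xi|^2}{71\rho}\int_0^{\min\{1,\rho/|\xi|\}}(1-u)\,\dd u
      \geq\frac{\min\{|\xi|,\rho\}^2}{142\rho}.
\]
If $|y-X_{b_n}|\leq2\rho$, then $|X_s-y|\leq3\rho$ for almost all $s\in A_n$.
Since $B_\phi\geq0$ everywhere, \eqref{dynkin} implies, for every $y$,
\[
   \E_n\phi(X_{b_{n+1}}-y)\geq\phi(X_{b_n}-y)+\frac{p_n}{142\rho}\,\mathbf 1_{\{|y-X_{b_n}|\leq2\rho\}} .
\]
Put $G_n:=\E\phi(X_{b_n}-X'_{b_n})$.
We apply Jensen's inequality to the martingale $X'$, and then the last estimate with $y=X'_{b_n}$, to get
\[
   G_{n+1}\geq\E\phi(X_{b_{n+1}}-X'_{b_n})\geq G_n+\frac{\E[\mu_np_n]}{142\rho}.
\]
As $\rho\leq G_n\leq\rho+L$, summation over $n$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:V}
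Every walker satisfies $\V\leq C\bigl(\lambda^{-1}TL^{3/2}\bigr)^{1/2}+3L^{3/2}$.
\end{lemma}

\begin{proof}
We split the flights that take off in $I_n$ into three classes
and estimate the $\E_n$-expectation of their total duration.
\begin{itemize}
\item Flights longer than $\rho$ contribute at most $q_n/\rho$.
\item Flights of duration at most $\rho$ that take off while the walker is active
contribute at most $(p_n\E_n|A_n|)^{1/2}$.
This is the Cauchy-Schwarz inequality, as $J^s$ has mass at most one.
\item The remaining flights occupy disjoint subintervals of $[b_{n+1}-\rho,b_n]$,
and they occur only if $X$ leaves $\B_n$ during $I_n$.
By Doob's maximal inequality this has conditional probability at most $q_n/\rho^2$.
So they contribute at most $2q_n/\rho$.
\end{itemize}
Summing over $n$ and using Lemma \ref{lem:ride}, we obtain
\[
   \V\leq\sqrt{\frac{2e}\lambda}\,\sum_n\E\Bigl[\sqrt{p_n}+\sqrt{M_np_n}\Bigr]+\frac{3L^2}\rho .
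\]
There are $T/\rho$ windows, so $\sum_n\E\sqrt{p_n}\leq(TL^2/\rho)^{1/2}$. By Lemma \ref{lem:pair},
\[
   \sum_n\E\sqrt{M_np_n}\leq\Bigl(\sum_n\E\frac{M_n}{\mu_n}\Bigr)^{1/2}\Bigl(\sum_n\E[\mu_np_n]\Bigr)^{1/2}
      \leq(284\,T\rho L)^{1/2}.
\]
It remains to recall that $\rho=\sqrt L$.
\end{proof}

We can now prove \eqref{est:upper}. Since $\sm_L\leq L$, we have $m\geq\frac\lambda4\min\{L,1\}$.
If $L\geq1$, Lemma \ref{lem:V} gives $\V<mT/16$ for every multiple $T$ of $\rho$ with $T\geq C\lambda^{-3}L^{3/2}$.
If $L<1$, then \eqref{QV} and the Cauchy-Schwarz inequality give $\V\leq L\sqrt T$,
so that $\V<mT/16$ for $T\geq C\lambda^{-2}$.
By Lemma \ref{lem:crit}, \eqref{step} holds with $S(L)=C\psi(D)^{-3}(1+L^{3/2})$,
and \eqref{iter} yields \eqref{est:upper}.

In the same way, \eqref{est:1d} follows from \eqref{iter} and the next lemma,
because $L/(2m)\leq(1+L)/\psi(D)$.

\begin{lemma}\label{lem:1d}
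If $d=1$, then $\Delta\bigl(a+L/(2m)\bigr)\leq L/2$.
\end{lemma}

\begin{proof}
For $t\geq a$ we define the Lipschitz functions
\[
   U^+(t):=\max_{j\in[N],\,s\in[t_0,t]}\bigl(x_j(s)-(t-s)\bigr),\qquad
   U^-(t):=\min_{j\in[N],\,s\in[t_0,t]}\bigl(x_j(s)+(t-s)\bigr).
\]
Then $U^-\leq x_j\leq U^+$ for all $j$, and $U^+-U^-\leq L$.
The function $W(t):=U^+(t)+t$ is the running maximum of $x_j(s)+s$.
Consider a time $t$ at which $W$ is differentiable and \eqref{eq:1} holds.
If $\dot W(t)=0$, then $\dot U^+(t)=-1$.
If $\dot W(t)>0$, the maximum is not attained at any $s<t$, since otherwise $W$ would be constant on $[s,t]$.
So $U^+(t)=x_i(t)$ for some $i$, and $\dot U^+(t)=\dot x_i(t)$ because $U^+\geq x_i$.
No signal reaches $i$ from the right:
$x_j(t-\tau)=x_i(t)+\tau$ with $\tau>0$ would mean that the maximum is attained at $s=t-\tau\geq t_0$.
Hence $\dot x_i(t)=-V_i(t)$.

Thus, for almost all $t$, either $\dot U^+=-1$, or $U^+=x_i$ and $\dot U^+=-V_i$ for some $i$.
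Likewise, either $\dot U^-=1$, or $U^-=x_k$ and $\dot U^-=V_k$ for some $k$.
The intervals $[U^-(t),U^+(t)]$ are therefore nested.
By Lemma \ref{lem:apart}, their length decreases with rate at least $m$ as long as it is at least $L/2$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We work in a plane $\R^2\subset\R^d$ and put $R:=D/3$.
Half of the agents will follow a path $z$, and the other half the path $y:=-z$.
The initial datum is
\begin{equation}\label{datum}
   z(t):=\bigl(R,\ \max\{\cc t/2,-R\}\bigr)\qquad\mbox{for } t\leq0 .
\end{equation}
It has Lipschitz constant $\cc/2\leq D$, and $\pm z(t)$ lie in a square of diameter $2\sqrt2R<D$.
Under the latest-signal rule the delays within each half vanish, so \eqref{eq:0} reduces to
\begin{equation}\label{eq:z}
   \dot z(t)=\alpha F\bigl(y(\theta(t))-z(t)\bigr),\qquad
   \theta(t):=\max\{s\leq t:\ g_s(t)\geq0\},
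\end{equation}
where
\[
   \alpha:=\frac N{2(N-1)}\in\Bigl(\frac12,1\Bigr],\qquad g_s(t):=\cc(t-s)-|z(t)-y(s)| .
\]
By continuity, $\tau(t):=t-\theta(t)$ satisfies $\cc\tau(t)=|z(t)-y(\theta(t))|$,
and it is the smallest solution of \eqref{eq:tau}.

The emission time $\theta$ may jump, so we first have to solve \eqref{eq:z}.
We use the fact that the agents cross the relevant wave fronts transversally,
an idea familiar from the theory of discontinuous differential equations \cite{Bressan}.

\begin{lemma}\label{lem:z}
Problem \eqref{datum}--\eqref{eq:z} has a global solution with nondecreasing $\theta$.
\end{lemma}

\begin{proof}
Suppose that such a solution is known up to a time $t_0\geq0$ and that $z(t_0)\neq0$.
By Lemma \ref{lem:exist} it lies in $K$ and is $D$-Lipschitz.
We have $\theta_0:=\theta(t_0)<t_0$.
Let $\Gamma$ be the closed convex cone of vectors whose angle with $y(\theta_0)-z(t_0)\neq0$ is at most $\pi/4$.
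Any two vectors of $\Gamma$ have a nonnegative scalar product.
We choose first a small $\delta\in(0,t_0-\theta_0)$ and then a small $\eta\in(0,1/2]$ such that,
for every $2D$-Lipschitz continuation of $z$ and all $t\in[t_0,t_0+\eta]$,
\begin{equation}\label{local}
   y(s)-z(t)\in\Gamma\setminus\{0\}\quad\mbox{for } s\in[\theta_0,\theta_0+\delta],
   \qquad\mbox{and}\qquad\theta(t)\leq\theta_0+\delta .
\end{equation}
The first property holds by continuity.
The second holds because $g_s(t_0)$ has a negative maximum over $s\in[\theta_0+\delta,t_0]$,
while $g_s(t)\leq(\cc+4D)\eta-2|z(t_0)|$ for $s\in[t_0,t]$.

Let $\mathcal X$ be the set of continuations to $[t_0,t_0+\eta]$ with $\dot z\in\Gamma$ and $|\dot z|\leq2D$ almost everywhere.
It is complete in the supremum norm.
For $z\in\mathcal X$ and $s\in[\theta_0,\theta_0+\delta]$, \eqref{local} gives
\begin{equation}\label{transv}
   \dot g_s(t)=\cc+\Bigl\langle\dot z(t),\frac{y(s)-z(t)}{|y(s)-z(t)|}\Bigr\rangle\geq\cc .
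\end{equation}
Hence $\theta$ is nondecreasing with values in $[\theta_0,\theta_0+\delta]$.
Since also $|y(\theta)-z|\leq D+2D\eta\leq2D$, the Picard operator $\Pi$ of \eqref{eq:z} maps $\mathcal X$ into itself.

Let $z,\hat z\in\mathcal X$ have distance $\sigma$ and emission times $\theta,\hat\theta$,
extended by the value $\theta_0+\delta$ beyond $t_0+\eta$.
We have $\hat g_{\theta(t)}(t)\geq-\sigma$, so \eqref{transv} implies $\theta(t)\leq\hat\theta(t+\sigma/\cc)$. Therefore
\[
   \int_{t_0}^{t_0+\eta}(\theta-\hat\theta)^+\,\dd t
      \leq\int_{t_0}^{t_0+\eta}\bigl(\hat\theta(t+\sigma/\cc)-\hat\theta(t)\bigr)\,\dd t\leq\frac{\delta\sigma}\cc,
\]
and the same holds with $z$ and $\hat z$ exchanged.
With $L_F$ the Lipschitz constant of $F$ on $\{|\xi|\leq2D\}$, we get
$\|\Pi z-\Pi\hat z\|_\infty\leq L_F(\eta+2D\delta/\cc)\sigma$.
So $\Pi$ is a contraction for small $\delta$ and $\eta$.

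By \eqref{local}, every continuation that solves \eqref{eq:z} with nondecreasing $\theta$ belongs to $\mathcal X$.
Such solutions are thus locally unique, and there is a maximal one, on an interval $[0,t_*)$, with $z\neq0$.
If $t_*<\infty$, then $z$ extends continuously to $t_*$, and $\theta(t_*)\geq\theta(t_*-)$ by the continuity of $g$.
Maximality forces $z(t_*)=0$, and we continue with $z(t)=0$ and $\theta(t)=t$.
\end{proof}

From now on we consider times $t<t_*$.
The next lemma shows that the piece of trail lying ahead of an agent, measured with a suitable weight, never grows.
That a pursuer shortens the trail of its predecessor is the idea behind Bruckstein's model of ant trails \cite{Bruckstein}.
Inequality \eqref{doppler} below is a one-sided form of the Doppler relation,
which was used in \cite{HRC2} to bound the delays of slow agents.

\begin{lemma}\label{lem:trail}
For $t\in[0,t_*)$ we have $\int_{\theta(t)}^t(\cc+|\dot z(s)|)\,\dd s\leq4R$.
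\end{lemma}

\begin{proof}
Let $\Lambda(t):=\int_0^t(\cc+|\dot z(s)|)\,\dd s$, also for negative $t$.
The function $\Lambda\circ\theta$ is nondecreasing.
Let $t$ be a time at which it is differentiable and \eqref{eq:z} holds.
For $t'>t$ write $\theta:=\theta(t)$ and $\theta':=\theta(t')$.
Since $\dot z(t)$ points towards $y(\theta)$,
\begin{align*}
   \cc(t'-\theta')=|z(t')-y(\theta')|&\leq|z(t')-y(\theta)|+\int_\theta^{\theta'}|\dot z(s)|\,\dd s\\
   &=\cc(t-\theta)-|\dot z(t)|(t'-t)+o(t'-t)+\int_\theta^{\theta'}|\dot z(s)|\,\dd s .
\end{align*}
Rearranging and letting $t'\to t$, we find
\begin{equation}\label{doppler}
   \frac{\dd}{\dd t}\Lambda(\theta(t))\geq\cc+|\dot z(t)| .
\end{equation}
The increment of a nondecreasing function is at least the integral of its derivative.
Hence $\Lambda(t)-\Lambda(\theta(t))$ is nonincreasing.
At $t=0$ we have $\cc\tau(0)\geq2R$, so $y(\theta(0))=(-R,R)$ and $\cc\tau(0)=\sqrt5R$.
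The initial value is therefore $(\sqrt5+1)R\leq4R$.
\end{proof}

Let $t_1:=\sup\{t\in[0,t_*):\ \theta(t)<0\}$.
Before time $t_1$ the agents are guided by the initial datum, which steers them around the origin.

\begin{lemma}\label{lem:first}
We have $|z(t)|\geq R/9$ for $0\leq t<t_1$.
\end{lemma}

\begin{proof}
Write $z=(z_1,z_2)$. For $t<t_1$ we have $y(\theta)=(-R,\min\{\cc|\theta|/2,R\})$,
so $\dot z_1=-\alpha\psi(\cc\tau)(z_1+R)$.
Hence $z_1$ decreases and $0<z_1+R\leq2Re^{-\psi(D)t/2}$.
Once $z_1<-R/4$, the claim is clear.
On the initial interval where $z_1\geq-R/4$ we have $\psi(D)t\leq2\log(8/3)\leq2$, and therefore
\[
   \cc t\leq\frac{2\cc D}{f(D)}\leq\frac R4,\qquad
   \cc|\theta|=\cc\tau-\cc t\geq(z_1+R)-\frac R4\geq\frac R2 .
\]
So the second coordinate of $y(\theta)$ is at least $R/4$.
Both $z(0)$ and $y(\theta)$ thus lie in the half-plane $\{\xi_1+8\xi_2\geq R\}$,
and by \eqref{eq:z} the path $z$ stays there on this interval.
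The distance of the half-plane from the origin is $R/\sqrt{65}\geq R/9$.
\end{proof}

\begin{lemma}\label{lem:life}
Suppose that $\cc\tau(t)\leq\ell$ for all $t\in(t_1,t_*)$. Then
\[
   d_x(t)\geq\frac D{24}\qquad\mbox{for }\ 0\leq t\leq\frac{R^2}{120\,\cc\ell}.
\]
\end{lemma}

\begin{proof}
Let $P(t):=|z(t)|^2+\cc\ell t$. We use the identity
$2\langle z,y(\theta)-z\rangle=|y(\theta)|^2-|z|^2-\cc^2\tau^2$ and $|y(\theta)|=|z(\theta)|$.
For almost all $t\in(t_1,t_*)$ it gives
\begin{align*}
   \dot P(t)&=\alpha\psi(\cc\tau)\bigl(P(\theta)-P(t)+\cc\ell\tau-\cc^2\tau^2\bigr)+\cc\ell\\
   &\geq\alpha\psi(\cc\tau)\bigl(P(\theta)-P(t)\bigr),
\end{align*}
where $\theta\in[0,t]$. By Lemma \ref{lem:first}, $P\geq R^2/81$ on $[0,t_1)$.
The maximum principle, applied to $R^2/81-P$, extends this bound to $[0,t_*)$.
For $t<t_*$ with $t\leq R^2/(120\,\cc\ell)$ we obtain
$|z(t)|^2\geq R^2\bigl(\frac1{81}-\frac1{120}\bigr)\geq(R/16)^2$.
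Since $z$ vanishes at $t_*$ if $t_*$ is finite, $t_*$ lies beyond this time interval.
Finally, $d_x=2|z|\geq R/8=D/24$.
\end{proof}

It remains to bound the delay. Let $t\in(t_1,t_*)$, so that $\theta(t)\geq0$.
For $s\in[\theta(t),t]$ the monotonicity of $\theta$ gives $\tau(s)\geq s-\theta(t)$,
and \eqref{eq:z} gives $|\dot z(s)|\geq\frac12f(\cc\tau(s))$. By Lemma \ref{lem:trail},
\begin{equation}\label{lag}
   \int_{\theta(t)}^tf(\cc\tau(s))\,\dd s\leq8R,\qquad\mbox{where }\ \cc(s-\theta(t))\leq\cc\tau(s)\leq D .
\end{equation}
As $f(r)\geq\psi(D)r$ on $[0,D]$, we obtain $\psi(D)\cc\tau(t)^2\leq16R\leq6D$.
Lemma \ref{lem:life} therefore applies with $\ell=\sqrt{6\cc D/\psi(D)}$, and Theorem \ref{thm:lower} follows.

\section{Proof of Theorem \ref{thm:law}}\label{sec:law}

Now $f$ is nondecreasing, so $r\mapsto rf(r)$ increases strictly from $0$ to $\infty$.
We denote by $h(L)$ the solution of $rf(r)=\cc L$, so that $h=h(D)$.
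Note that $L/h(L)=f(h(L))/\cc$ is nondecreasing in $L$, and that $f(L)\geq\cc$ implies $h(L)\leq L$.
We return to the setting of Section \ref{sec:Prel}, with an admissible pair $(t_0,L)$ and any $T>0$.

\begin{lemma}\label{lem:VN}
For every walker and every $r>0$ we have
\[
   \V\leq\sqrt{NTLf(r)}+\frac{2L^2}r .
\]
\end{lemma}

\begin{proof}
Let $X'$ be an independent copy of the walker and let $\phi(z):=\sqrt{\delta^2+|z|^2}$ with $\delta>0$.
Almost surely the two walkers never jump simultaneously.
As in \eqref{dynkin}, the compensator of $\phi(X_s-X'_s)$ is thus a sum of two terms, one for each walker,
and both are nonnegative by convexity.
When both walkers ride on the same agent $i$, which has probability $H_i(s)^2$,
we have $X_s=X'_s$, and each term has the rate $\int(\phi(\xi)-\delta)\,J_i^s(\dd\xi)\geq V_i(s)-\delta$.
Since $\delta\leq\phi(X_s-X'_s)\leq\delta+L$, the limit $\delta\to0$ gives
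\begin{equation}\label{gini}
   \int_a^b\sum_{i=1}^NH_i(s)^2V_i(s)\,\dd s\leq\frac L2 .
\end{equation}
The monotonicity of $f$ implies $f(u)\leq f(r)+uf(u)/r$ for all $u\geq0$, so $V_i\leq f(r)+Q_i/r$.
Consequently, either $V_i\leq2f(r)$ or $V_i\leq2Q_i/r$, and in both cases
$V_i\leq\sqrt{2f(r)V_i}+2Q_i/r$.
We multiply by $H_i$, sum over $i$ and integrate over $[a,b]$.
By the Cauchy-Schwarz inequality and \eqref{gini}, the first term contributes at most $\sqrt{NTLf(r)}$.
By \eqref{QV}, the second contributes at most $2L^2/r$.
\end{proof}

Since $\sm_L=f(L)$, we have $m\geq\frac14\min\{\cc,f(L)\}$.
If $f(L)\geq\cc$, we take $r=h(L)$ and find $\V<mT/16$ for $T=CNL^2/(\cc h(L))$.
If $f(L)<\cc$, we take $r=L$ and find $\V<mT/16$ for $T=CN/\psi(L)$.
In both cases $T\geq8L/\cc$ for large $C$.
By Lemma \ref{lem:crit} and the monotonicity of $L/h(L)$, \eqref{step} holds with a function $S$ satisfying
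\[
   S(L)+\frac L\cc\leq CN\Bigl(\frac{LD}{\cc h}+\frac1{\psi(D)}\Bigr).
\]
Now \eqref{iter} gives \eqref{est:law}.
If $f(D)\geq\cc$, then $1/\psi(D)\leq D/\cc\leq D^2/(\cc h)$, which yields the upper bound in \eqref{est:two}.

For the lower bound we take the solution of Section \ref{sec:lower}.
For $t\in(t_1,t_*)$, estimate \eqref{lag} and the monotonicity of $f$ give
\[
   8R\geq\frac1\cc\int_0^{\cc\tau(t)}f(r)\,\dd r\geq\frac{(\cc\tau(t)-h)f(h)}\cc=\frac{(\cc\tau(t)-h)D}h .
\]
Hence $\cc\tau(t)\leq4h$, and Lemma \ref{lem:life} with $\ell=4h$ shows that
$d_x(t)\geq D/24>\eps D$ up to the time $D^2/(4320\,\cc h)$.
The proof of Theorem \ref{thm:law} is complete.

\end{document}
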